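\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,enumerate,cite}

\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{corollary}{\bf Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ttr}{\theta_{\mathrm{tr}}}
\newcommand{\tc}{\theta_{\mathrm{c}}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf Repeated Dualization in Set-membership Estimation\\ with Instantaneous Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under instantaneous noise bounds, the parameters consistent with data are commonly enclosed by applying the S-lemma to quadratic matrix inequalities, either in the parameter matrix or in its transpose.
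We ask what is gained by switching repeatedly between these two descriptions.
We consider at least two regressors and two outputs, a tight Euclidean noise bound, and $N$ independent samples whose regressor and noise have a density bounded above and below on a product of balls.
With arbitrarily high probability, the smallest radius reachable with $L\geq1$ rounds of dualization lies between two powers of $N$, up to constants and a logarithmic factor.
Both exponents are explicit, exceed $-1/2$, and approach $-1/2$ geometrically in $L$.
One round already makes the enclosures converge, but no fixed number of rounds attains the best rate of the scheme, which is $N^{-1/2}$.
For this rate, $\Theta(\log\log N)$ rounds are necessary and sufficient.
\end{abstract}

\section{Introduction}
A robust design from noisy data needs a description of the systems that the data do not rule out.
For the regression model
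\begin{equation}
 y_k=\ttr x_k+w_k,\qquad \|w_k\|\leq1, \label{eq:model}
\end{equation}
each of the $N$ samples contributes one constraint on the unknown matrix $\ttr$.
Many synthesis methods work with a single quadratic matrix inequality (QMI).
The constraints are therefore merged by the S-lemma, i.e., they are added with nonnegative weights.

This can be done in either of the forms
\begin{equation*}
 \begin{bmatrix}\theta\\ I\end{bmatrix}^{\!\top}\!\Phi\begin{bmatrix}\theta\\ I\end{bmatrix}\succeq0,
 \qquad
 \begin{bmatrix}\theta^\top\\ I\end{bmatrix}^{\!\top}\!\Psi\begin{bmatrix}\theta^\top\\ I\end{bmatrix}\succeq0,
\end{equation*}
which we call primal and dual.
The dual form is standard in data informativity \cite{Waarde2022,Bisoffi2021}.
Br\"andle and Allg\"ower developed the primal form for estimator synthesis \cite{Braendle2024,Braendle2025}.
Dualization converts one form into the other without changing the set, and it has been applied to a fixed outer approximation in \cite{Martin2023}.
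However, it does not commute with addition.
This is pointed out in \cite[Section II-D]{Braendle2025}, together with the suggestion that combining the two forms may help.

The exact set of consistent parameters can shrink as fast as $1/N$, see \cite{Li2024,Xu2024,Zeng2025}.
These results do not say how small its S-lemma enclosures are.
Other works change the noise model to a stochastic one \cite{Braendle2026} or to a Frobenius norm bound \cite{Huang2026}, enclose Minkowski sums of noise sets \cite{Kaminaga2026}, or use sums of squares \cite{Tang2023}.
To our knowledge, the effect of iterating the S-lemma and dualization has not been studied.

In this work, we form several dual sums, dualize them, form several primal sums of the results, dualize again, and so on.
Let $\rho_L$ be the smallest radius reachable with $L$ rounds of dualization.
It is elementary that $\rho_0$ stays bounded away from zero for bounded regressors and at least two outputs.
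Our main result concerns the dependence on $L$.
For parameter matrices with at least two rows and columns, and independent samples satisfying Assumption~\ref{ass}, we prove that
\begin{equation*}
 cN^{\alpha_{L+1}^2}\leq N\rho_L^2\leq CN^{\alpha_L}(1+\alpha_L\log N)
\end{equation*}
holds for all $L\geq1$ with high probability.
Here, $\alpha_L$ is explicit and decays geometrically.
Consequently, the number of rounds needed for a radius of order $N^{-1/2}$ is of order $\log\log N$, and we determine its leading constant within a factor of two.
Both bounds follow from deterministic theorems.

The proofs use two classical ideas.
Convexifying alternately in two variables may need infinitely many steps \cite{Aumann1986,Tartar1993}, and quadratic certificates for a real norm-bounded uncertainty also cover complex uncertainty \cite{Packard1990}.
The new ingredients are a construction and an obstruction that both treat the samples according to how nearly their noise attains its bound.

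\emph{Notation}:
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $A^*$ for the conjugate transpose, $\iu$ for the imaginary unit, and $e_a$ for a standard basis vector.
For nonzero vectors, $\hat v=v/\|v\|$ and $\dist(v,t)=\|\hat v\hat v^*-\hat t\hat t^*\|$.
This is a metric on complex lines, and it equals the norm of the component of $\hat t$ orthogonal to $v$.

\section{Set-membership estimation}
We consider \eqref{eq:model} with $\ttr\in\R^{p\times n}$ and $n,p\geq2$.
Throughout, $0<\|x_k\|\leq1$, $0<\|w_k\|<1$, and the regressors span $\R^n$.
The \emph{slack} of sample $k$ is $s_k=1-\|w_k\|^2$.
A real or complex $\theta$ \emph{fits} sample $k$ if $\|y_k-\theta x_k\|\leq1$, or equivalently,
\begin{equation*}
 G_k(\theta)=I-(y_k-\theta x_k)(y_k-\theta x_k)^*\succeq0.
\end{equation*}
The set of real matrices that fit all samples is denoted by $\Sigma$.

An \emph{ellipsoid} $\E$ is given by real matrices $\tc$, $Q\succ0$, and $R\succ0$.
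Its primal and dual QMIs are
\begin{align*}
 F_\E(\theta)&=R-(\theta-\tc)^*Q(\theta-\tc)\succeq0,\\
 G_\E(\theta)&=Q^{-1}-(\theta-\tc)R^{-1}(\theta-\tc)^*\succeq0.
\end{align*}
For real and complex $\theta$, both state that $Q^{1/2}(\theta-\tc)R^{-1/2}$ has norm at most one.
We write $\theta\in\E$ for the real solutions.
The radius of the smallest spectral norm ball containing $\E$ is
\begin{equation*}
 \rad(\E)=\sqrt{\lambda_{\max}(R)/\lambda_{\min}(Q)},
\end{equation*}
see also \cite{Shakouri2024}.

A \emph{primal sum} of finitely many ellipsoids $\E_\nu$ is defined by $F_\E=\sum_\nu\lambda_\nu F_{\E_\nu}$ with nonnegative weights that are not all zero.
A \emph{dual sum} is defined by $G_\E=\sum_\nu\lambda_\nu G_{\E_\nu}$.
We study the following families.
\begin{itemize}
 \item $\F_0$ consists of the data-informativity ellipsoids, given by $G_\E=\sum_k\tau_kG_k$ with $\tau_k\geq0$ and $\sum_k\tau_kx_kx_k^\top\succ0$.
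 \item For odd $j$, $\F_j$ consists of all primal sums of members of $\F_{j-1}$.
 \item For even $j\geq2$, $\F_j$ consists of all dual sums of members of $\F_{j-1}$.
\end{itemize}
All these QMIs hold strictly at $\ttr$, so completing the square shows that they define ellipsoids.
Each of them contains $\Sigma$.
Moreover, $\F_j\subseteq\F_{j+1}$, even levels are closed under dual sums, and odd levels are closed under primal sums.
Our goal is to estimate
\begin{equation*}
 \rho_L=\inf\{\rad(\E)\mid\E\in\F_L\}.
\end{equation*}

All constructions commute with translations.
In the proofs of this section, we therefore set $\ttr=0$, so that $y_k=w_k$.
To treat both parities together, we define
\begin{equation*}
 (d_j,\xi_{jk},\eta_{jk},H^j_\E)=
 \begin{cases}
  (p,\hat w_k,\hat x_k,G_\E), & j\text{ even},\\
  (n,\hat x_k,\hat w_k,F_\E), & j\text{ odd}.
 \end{cases}
\end{equation*}

\subsection{Achievable Radius}
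We first describe what one sum can do.
We use the S-lemma in the following form \cite{Polik2007}: if $f$ and $q$ are real quadratic forms, $f$ is positive somewhere, and $f\geq0$ implies $q\geq0$, then $q\geq\lambda f$ for some $\lambda\geq0$.

\begin{lemma}\label{lem:sum}
 Let finitely many ellipsoids $\E_\nu$ be given whose QMIs hold strictly at $\ttr$.
 \begin{enumerate}[i)]
  \item Let $Z\neq\{0\}$ be a subspace of $\R^n$, and let $q_\nu$ be quadratic forms on $\R^p\times Z$ with $q_\nu(\theta z,z)\geq0$ for all $\theta\in\E_\nu$ and $z\in Z$.
  Then some primal sum $\E$ satisfies $\sum_\nu q_\nu(\theta z,z)\geq0$ for all $\theta\in\E$ and $z\in Z$.
  \item Let $z\neq0$, and let $u_\nu^\top\theta z\in J_\nu$ on $\E_\nu$ for compact intervals $J_\nu$ of positive length.
  Then $(\sum_\nu u_\nu)^\top\theta z\in\sum_\nu J_\nu$ on some primal sum.
 \end{enumerate}
 The same holds for dual sums, with $\theta^\top$ in place of $\theta$.
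\end{lemma}
\begin{proof}
 i) For an ellipsoid $\E$, define
 \begin{equation}
  f_\E(v,z)=z^\top Rz-(v-\tc z)^\top Q(v-\tc z). \label{eq:f}
 \end{equation}
 If $f_\E(v,z)\geq0$, then $v=\theta z$ for some $\theta\in\E$.
 Indeed, $z=0$ forces $v=0$, and otherwise we take $\theta=\tc+(v-\tc z)z^\top R/(z^\top Rz)$.
 Also, $f_\E(\tc z,z)>0$ for $z\neq0$.
 The S-lemma thus gives $q_\nu\geq\lambda_\nu f_{\E_\nu}$ on $\R^p\times Z$.
 We use the weights $\lambda_\nu$, or arbitrary weights if all $\lambda_\nu$ vanish.

 ii) If $Z$ is spanned by $z$, then $q_\nu(\cdot,z)$ can be any polynomial of degree at most two.
 Let $J_\nu$ have midpoint $c_\nu$ and half-length $r_\nu$, and set $t_\nu=u_\nu^\top\theta z-c_\nu$.
 Applying i) to $r_\nu-t_\nu^2/r_\nu\geq0$ gives a primal sum on which
 \begin{equation*}
  \Big(\sum_\nu t_\nu\Big)^2\leq\sum_\nu r_\nu\sum_\nu\frac{t_\nu^2}{r_\nu}\leq\Big(\sum_\nu r_\nu\Big)^2.
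 \end{equation*}
 The dual statements follow by transposition.
\end{proof}

Thus, bounds on $u^\top\theta z$ can be added in $u$ by a primal sum and in $z$ by a dual sum.
A sample with small slack gives a sharp one-sided bound, but only at $(u,z)=(w_k,x_k)$.
To combine such bounds, we need samples that almost share one of their two directions.

We call the data \emph{$(\phi,\delta)$-covering at level $j$} if, for all real unit vectors $\xi$ and $\eta$ of matching dimensions, some sample satisfies
\begin{equation}
 s_k\leq\delta,\qquad\|x_k\|\geq\tfrac12,\qquad\|\xi_{jk}-\xi\|\leq\phi, \label{eq:near}
\end{equation}
and $\|\eta_{jk}-\eta\|\leq\frac12$.

\begin{theorem}\label{thm:upper}
 Let $L\geq1$.
 Suppose that, for $j=0,\ldots,L-1$, the data are $(\phi_j,\delta_j)$-covering at level $j$ with $0<\phi_j\leq\frac14$.
 Define
 \begin{equation*}
  \ell_0=8\delta_0+2\phi_0^2,\qquad\ell_j=8\delta_j+2\phi_j\ell_{j-1}.
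 \end{equation*}
 Then $\rho_L^2\leq24np\,\ell_{L-1}$.
\end{theorem}
\begin{proof}
 First, we represent each sample in $\F_0$.
 Let $\mathcal S_k$ be the ellipsoid with dual QMI $G_k+\frac{s_k}{N}\sum_lG_l\succeq0$.
 Since $G_l\preceq I$, we have $\|w_k-\theta x_k\|\leq1+s_k$ on $\mathcal S_k$.
 Every unit vector $u$ satisfies $u^\top w_k\geq1-s_k-\|u-\hat w_k\|^2/2$.
 Hence, if $\|x_k\|\geq\frac12$, then
 \begin{equation}
  u^\top\theta\hat x_k\in\big[-4s_k-\|u-\hat w_k\|^2,\,6\big]\quad\text{on }\mathcal S_k. \label{eq:sample}
 \end{equation}

 Next, fix $j$ and $\xi$.
 Every unit vector $\eta$ can be written as
 \begin{equation}
  \eta=\sum_k\beta_k\eta_{jk},\qquad\beta_k>0,\qquad\sum_k\beta_k\leq2, \label{eq:expand}
 \end{equation}
 using only samples that satisfy \eqref{eq:near} with $(\phi_j,\delta_j)$.
 To see this, approximate $\eta$ within $\frac12$, then approximate the normalized remainder, and continue.
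 The coefficients sum to at most $1+\frac12+\frac14+\cdots$.

 We claim that, for all $j<L$ and all unit vectors $u$ and $z$,
 \begin{equation}
  u^\top\theta z\in[-\ell_j,24]\quad\text{on some }\E\in\F_j. \label{eq:claim}
 \end{equation}
 For $j=0$, use \eqref{eq:expand} with $\xi=u$ to write $z=\sum_k\beta_k\hat x_k$.
 By \eqref{eq:sample}, $u^\top\theta\hat x_k\in[-\ell_0/2,6]$ on $\mathcal S_k$.
 Lemma~\ref{lem:sum}\,ii) gives a dual sum that satisfies \eqref{eq:claim}.

 For odd $j$, use \eqref{eq:expand} with $\xi=z$ to write $u=\sum_k\beta_k\hat w_k$, and split
 \begin{equation*}
  \hat w_k^\top\theta z=\hat w_k^\top\theta\hat x_k+\hat w_k^\top\theta(z-\hat x_k).
 \end{equation*}
 The first term lies in $[-4\delta_j,6]$ on $\mathcal S_k$.
 By induction, the second lies in $\phi_j[-\ell_{j-1},24]$ on some member of $\F_{j-1}$.
 On a dual sum of these two ellipsoids, $\hat w_k^\top\theta z\in[-\ell_j/2,12]$.
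 This dual sum still belongs to $\F_{j-1}$, because $j-1$ is even.
 A primal sum over $k$ now gives \eqref{eq:claim}.

 For even $j\geq2$, write $z=\sum_k\beta_k\hat x_k$ with $\xi=u$, and split $u^\top\theta\hat x_k=\hat w_k^\top\theta\hat x_k+(u-\hat w_k)^\top\theta\hat x_k$.
 The same argument applies with the two kinds of sum exchanged.

 Finally, we turn \eqref{eq:claim} into a bound on the radius.
 Set $\ell=\ell_{L-1}$, and let $L$ be odd.
 The even case is its transpose.
 For each entry $\theta_{ab}$, applying \eqref{eq:claim} to $(e_a,\pm e_b)$ gives two members of $\F_{L-1}$ on which, respectively,
 \begin{equation*}
  (24-\theta_{ab})(\ell+\theta_{ab})\geq0,\quad(24+\theta_{ab})(\ell-\theta_{ab})\geq0.
 \end{equation*}
 The two polynomials add up to $2(24\ell-\theta_{ab}^2)$.
 For fixed $a$, apply the dual version of Lemma~\ref{lem:sum}\,i) on the line spanned by $e_a$ to all $2n$ inequalities.
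 We obtain $\E_a\in\F_{L-1}$ on which $\|\theta^\top e_a\|^2\leq24n\ell$.
 Hence, $24n\ell\|z\|^2-(e_a^\top\theta z)^2\geq0$ on $\E_a$ for all $z$.
 Lemma~\ref{lem:sum}\,i) with $Z=\R^n$ gives a primal sum of $\E_1,\ldots,\E_p$ on which $\|\theta\|^2\leq24np\,\ell$.
\end{proof}

The ellipsoids in \eqref{eq:claim} need not be small.
Each of them only has to be accurate on one side and in one direction.
The radius becomes small in the last step, where opposite one-sided bounds are combined.

\subsection{Unavoidable Radius}
For the converse, we start from a purely imaginary perturbation of $\ttr$.
It may violate samples with small slack.
We show that each round of dualization can be answered by repairing at most one such sample.

\begin{lemma}\label{lem:transfer}
 Let $\theta$ and $z$ be complex with $z^*F_\E(\theta)z<0$.
 Then there is a $u\neq0$ such that $u^*G_\E(\theta')u<0$ whenever $\theta'z=\theta z$.
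 Likewise, if $u^*G_\E(\theta)u<0$, then there is a $z\neq0$ such that $z^*F_\E(\theta')z<0$ whenever $u^*\theta'=u^*\theta$.
\end{lemma}
\begin{proof}
 Set $v=(\theta-\tc)z$ and $u=Qv$, so that $v^*Qv>z^*Rz>0$.
 If $\theta'z=\theta z$, then $u^*(\theta'-\tc)z=v^*Qv$.
 By the Cauchy--Schwarz inequality,
 \begin{equation*}
  \|R^{-1/2}(\theta'-\tc)^*u\|^2\geq\frac{(v^*Qv)^2}{z^*Rz}>v^*Qv=u^*Q^{-1}u.
 \end{equation*}
 The second statement follows by conjugate transposition.
\end{proof}

\begin{lemma}\label{lem:repair}
 Let $\ttr=0$, let $B$ be real with $\|B\|^2\leq a\leq\frac1{48}$, and let $0<\phi<1$.
 Suppose $\|\theta-\iu B\|\leq a$ and $\theta$ does not fit sample $k$.
 Then $s_k<6a$.
 Moreover, there is a $\theta'$ that fits sample $k$, satisfies $\|\theta'-\iu B\|\leq13a/\phi$, and has
 \begin{enumerate}[i)]
  \item $\theta'z=\theta z$, if a vector $z$ with $\dist(z,x_k)\geq\phi$ is given, or
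  \item $u^*\theta'=u^*\theta$, if instead a vector $u$ with $\dist(u,w_k)\geq\phi$ is given and $48a\leq\phi^2$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 Since $w_k^\top\iu Bx_k$ is imaginary,
 \begin{equation*}
  \|w_k-\theta x_k\|^2-1\leq-s_k+2a+2\|B\|^2+2a^2\leq6a-s_k.
 \end{equation*}
 Hence, $s_k<6a$ and $\|w_k\|^2\geq\frac12$.

 Let $\Pi$ be the orthogonal projector onto $z^\perp$ in case i) and onto $u^\perp$ in case ii).
 Define
 \begin{align*}
  \text{i)}\quad b&=w_k/\|w_k\|^2, & c&=\Pi\hat x_k/\|\Pi\hat x_k\|^2,\\
  \text{ii)}\quad b&=\Pi w_k/\|\Pi w_k\|^2, & c&=\hat x_k,
 \end{align*}
 and set $\theta'=\theta+8a\,bc^*$.
 The required equality holds because $c^*z=0$ or $u^*b=0$, respectively.
 In both cases, $\|b\|\|c\|\leq\sqrt2/\phi$, which gives the norm bound.
 Furthermore, $w_k^\top b=1$, $c^*x_k=\|x_k\|$, and $24a\|b\|^2\leq1$.
 Therefore,
 \begin{align*}
  \|w_k-\theta'x_k\|^2-1&\leq(2a-16a)\|x_k\|\\
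  &\quad+3\big(\|B\|^2+a^2+64a^2\|b\|^2\big)\|x_k\|^2\\
  &\leq(-14a+6a+8a)\|x_k\|=0.
 \end{align*}
\end{proof}

We call the data \emph{$(\phi,\delta)$-separated at level $j$} if $\dist(\xi_{jk},\xi_{jl})>2\phi$ for all $k\neq l$ with $s_k,s_l\leq\delta$.

\begin{theorem}\label{thm:lower}
 For every $L\geq0$, the following statements hold.
 \begin{enumerate}[i)]
  \item $\rho_L^2\geq\min_ks_k$.
  \item Suppose that, for $j=0,\ldots,L$, the data are $(\phi_j,6a_j)$-separated at level $j$, where $a_j>0$, $0<\phi_j<1$, and
  \begin{equation}
   a_{j-1}\geq\frac{13a_j}{\phi_j}\ \ (j\geq1),\quad48a_j\leq\phi_j^2\ \ (j\text{ even}). \label{eq:scales}
  \end{equation}
  Then $\rho_L^2\geq a_L$.
 \end{enumerate}
\end{theorem}
\begin{proof}
 i) Let $B$ be real with $\|B\|^2\leq\min_ks_k$.
 Since $\|w_k-\iu Bx_k\|^2=\|w_k\|^2+\|Bx_k\|^2$, the matrix $\iu B$ fits every sample.
 Sums and dualization preserve complex solutions, so $\iu B$ satisfies the QMIs of every $\E\in\F_L$.
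 As $\tc$ is real, $\rad(\E)\geq\|\iu B-\tc\|\geq\|B\|$.

 ii) Call a sample \emph{critical at level $j$} if $s_k<6a_j$.
 The closed balls of radius $\phi_L$ around the directions $\xi_{Lk}$ of the samples critical at level $L$ are disjoint proper subsets of the real projective space.
 This space is connected, since $d_L\geq2$.
 Hence, some real unit vector $t_L$ lies in none of the balls.
 Choose a real $B$ with $\|B\|^2=a_L$ such that $\|Bt_L\|=\|B\|$ for odd $L$, and $\|B^\top t_L\|=\|B\|$ for even $L$.
 By \eqref{eq:scales}, $\|B\|^2\leq a_j\leq\frac1{48}$ for all $j$.

 Call a pair $(\theta,t)$ with $0\neq t\in\C^{d_j}$ \emph{admissible at level $j$} if $\|\theta-\iu B\|\leq a_j$ and $\theta$ fits every sample with $\dist(t,\xi_{jk})\leq\phi_j$.
 We prove by induction that every such pair satisfies
 \begin{equation}
  t^*H^j_\E(\theta)t\geq0\qquad\text{for all }\E\in\F_j. \label{eq:pass}
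 \end{equation}

 Let $j=0$, and consider any sample $k$.
 If $\theta$ fits it, then $t^*G_k(\theta)t\geq0$.
 Otherwise, $\dist(t,w_k)>\phi_0$, and Lemma~\ref{lem:repair}\,ii) gives a $\theta'$ that fits it and has $t^*\theta'=t^*\theta$.
 Then $t^*G_k(\theta)t=t^*G_k(\theta')t\geq0$.
 Adding these inequalities proves \eqref{eq:pass}.

 Now let $j\geq1$, and suppose that \eqref{eq:pass} fails.
 Since $\E$ is a sum, some $\E'\in\F_{j-1}$ has $t^*H^j_{\E'}(\theta)t<0$.
 Say that $\theta'$ \emph{agrees} with $\theta$ if $\theta't=\theta t$ for odd $j$, or $t^*\theta'=t^*\theta$ for even $j$.
 Lemma~\ref{lem:transfer} gives a vector $t'$ such that
 \begin{equation}
  (t')^*H^{j-1}_{\E'}(\theta')t'<0 \label{eq:fail}
 \end{equation}
 for every $\theta'$ that agrees with $\theta$.

 By separation, at most one sample $k$ is critical at level $j-1$ and has $\dist(t',\xi_{j-1,k})\leq\phi_{j-1}$.
 If there is none, or if $\theta$ fits it, set $\theta'=\theta$.
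 Otherwise, admissibility of $(\theta,t)$ implies $\dist(t,\xi_{jk})>\phi_j$.
 Then Lemma~\ref{lem:repair}, applied with $(a_j,\phi_j)$, gives a $\theta'$ that agrees with $\theta$ and fits sample $k$.
 In all cases, $\|\theta'-\iu B\|\leq a_{j-1}$.
 By the first assertion of Lemma~\ref{lem:repair}, $\theta'$ therefore fits all samples that are not critical at level $j-1$.
 Thus, $(\theta',t')$ is admissible at level $j-1$, and \eqref{eq:fail} contradicts the induction hypothesis.

 By the choice of $t_L$ and the first assertion of Lemma~\ref{lem:repair}, $(\iu B,t_L)$ is admissible at level $L$.
 For odd $L$, \eqref{eq:pass} and the fact that $\tc t_L$ is real yield
 \begin{equation*}
  \lambda_{\max}(R)\geq t_L^\top B^\top QBt_L\geq a_L\lambda_{\min}(Q).
 \end{equation*}
 For even $L$, the same argument yields $\lambda_{\max}(Q^{-1})\geq a_L\lambda_{\min}(R^{-1})$.
 In both cases, $\rad(\E)^2\geq a_L$.
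\end{proof}

Theorem~\ref{thm:lower} places no restriction on the weights or on the number of ellipsoids per round.
It limits only what a given number of rounds can achieve.

\subsection{Random Data}
We now evaluate both theorems on random samples.
\begin{assumption}\label{ass}
 The pairs $(x_k,w_k)$ are independent and identically distributed on the product of the unit balls of $\R^n$ and $\R^p$.
 On this product, their density lies between two positive constants.
\end{assumption}

The uniform distribution is one example.
For $N\geq n$, the standing conditions on the data hold almost surely.
We write $g_j=d_j^2/(d_j-1)^2$.

\begin{lemma}\label{lem:random}
 Suppose Assumption~\ref{ass} holds and $0<\omega<1$.
 There are $K\geq1$ and $0<\epsilon<1$, independent of $N$, such that the following statements hold at all levels $j$ with probability at least $1-\omega$.
 \begin{enumerate}[i)]
  \item The data are $(\phi,\delta)$-covering whenever $0<\phi\leq\frac14$ and $K\phi^{1-d_j}\log(1/\phi)/N\leq\delta\leq1$.
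  \item The data are $(\epsilon m^{1-g_j},6m/N)$-separated for all $m\geq1$.
  \item $\min_ks_k\geq\epsilon/N$.
 \end{enumerate}
\end{lemma}
\begin{proof}
 Only the parity of $j$ matters.
 Write $d=d_j$ and $g=g_j$.
 The constants $c_1,\ldots,c_5>0$ depend only on $n$, $p$, and the density bounds.

 i) First, let $\phi=2^{-\nu}$ with $\nu\geq2$ and $\delta=K_0\phi^{1-d}\log(1/\phi)/N\leq1$.
 Take a $\phi/4$-net for $\xi$ and a $1/8$-net for $\eta$, with at most $c_1\phi^{1-d}$ pairs in total.
 For a fixed pair, a sample has directions within $\phi/4$ and $1/8$ of it, slack at most $\delta$, and $\|x_k\|\geq\frac12$ with probability at least $c_2\delta\phi^{d-1}$.
 Some pair is therefore missed by all samples with probability at most $c_1\phi^{1-d+c_2K_0}$.
 The sum over $\nu$ tends to zero as $K_0\to\infty$.
 For general $\phi$, round down to a power of two and take $K=2^{n+p}K_0$.

 ii) Two given samples both have slack at most $\delta$ and satisfy $\dist(\xi_{jk},\xi_{jl})\leq2\phi$ with probability at most $c_3\delta^2\phi^{d-1}$.
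 Take $m=2^\nu$ with $\nu\geq0$, $\delta=12m/N$, and $\phi=\epsilon m^{1-g}$.
 Since $(g-1)(d-1)=2+1/(d-1)$, such a pair exists with probability at most $c_4\epsilon^{d-1}m^{-1/(d-1)}$.
 The sum over $\nu$ tends to zero with $\epsilon$.
 For general $m$, round down to a power of two.

 iii) By the union bound, this fails with probability at most $c_5\epsilon$.
\end{proof}

The exponents in our main result are
\begin{equation*}
 \alpha_1=\frac{p-1}{p+1},\qquad\alpha_{j+1}=\Big(1-\frac1{d_j}\Big)\alpha_j\quad(j\geq1).
\end{equation*}

\begin{theorem}\label{thm:main}
 Suppose $n,p\geq2$, Assumption~\ref{ass} holds, and $0<\omega<1$.
 There are $c,C,N_0>0$ such that, for each $N\geq N_0$, the following statements hold together with probability at least $1-\omega$.
 \begin{enumerate}[i)]
  \item $N\rho_L^2\leq CN^{\alpha_L}(1+\alpha_L\log N)$ for all $L\geq1$.
  \item $N\rho_L^2\geq cN^{\alpha_{L+1}^2}$ for all $L\geq1$.
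  \item $\|\theta-\ttr\|\leq C/N$ for all $\theta\in\Sigma$.
 \end{enumerate}
\end{theorem}
\begin{proof}
 We work on the event of Lemma~\ref{lem:random}.

 i) Set $\mu_j=N^{\alpha_{j+1}}$, $h_j=\mu_j(1+\log\mu_j)/N$, and
 \begin{equation*}
  \phi_j=\tfrac18\mu_j^{-1/(d_j-1)},\qquad\delta_j=K'h_j,
 \end{equation*}
 where $K'=3\cdot8^{n+p}K$.
 For large $N$, we have $\delta_j\leq\delta_0\leq1$.
 Since $\log(1/\phi_j)\leq3(1+\log\mu_j)$, the data are $(\phi_j,\delta_j)$-covering at level $j$.

 From $\phi_0^2=\mu_0/(64N)$, we get $\ell_0\leq(8K'+1)h_0$.
 For $j\geq1$, we have $\phi_j\mu_{j-1}=\mu_j/8$ and $\mu_{j-1}\leq\mu_j^2$, so that $2\phi_jh_{j-1}\leq h_j/2$.
 Induction gives $\ell_j\leq(16K'+1)h_j$, and Theorem~\ref{thm:upper} proves the claim.

 ii) Choose $M\geq1$ with $M^{g_j-1}\geq13/\epsilon$ for both parities.
 If $N^{\alpha_{L+1}^2}<M$, then Theorem~\ref{thm:lower}\,i) and Lemma~\ref{lem:random}\,iii) give the claim with $c=\epsilon/M$.
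 Otherwise, set
 \begin{equation*}
  m_j=N^{\alpha_{j+1}^2}/M,\quad a_j=m_j/N,\quad\phi_j=\epsilon m_j^{1-g_j}
 \end{equation*}
 for $j=0,\ldots,L$.
 All $m_j$ are at least one, so the data are $(\phi_j,6a_j)$-separated at level $j$.
 For $j\geq1$, the identity $g_j\alpha_{j+1}^2=\alpha_j^2$ gives
 \begin{equation*}
  \frac{13a_j}{\phi_j}=\frac{13}{\epsilon M^{g_j-1}}\,a_{j-1}\leq a_{j-1}.
 \end{equation*}
 For even $j$,
 \begin{equation}
  \frac{a_j}{\phi_j^2}\leq\frac{N^{\alpha_1^2(2g_0-1)-1}}{\epsilon^2}=\frac{N^{-2/(p+1)^2}}{\epsilon^2}. \label{eq:small}
 \end{equation}
 This is at most $\frac1{48}$ for large $N$, independently of $L$.
 Theorem~\ref{thm:lower}\,ii) now yields $N\rho_L^2\geq m_L$.

 iii) The data are $(\frac14,\delta)$-covering at level $0$ with $\delta=O(1/N)$.
 For $\theta\in\Sigma$, choose unit vectors with $u^\top\theta z=-\|\theta\|$, and take a sample that covers $(\xi,\eta)=(u,z)$.
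 Then $\hat w_k^\top\theta\hat x_k\leq-\|\theta\|/4$.
 Since $\theta$ fits this sample, $\hat w_k^\top\theta x_k\geq\|w_k\|-1\geq-\delta$.
 Hence, $\|\theta\|\leq8\delta$.
\end{proof}

One round gives a radius of order at most $N^{-1/(p+1)}\sqrt{\log N}$.
For $n=p=2$, the first three rounds achieve the exponents $-\frac13$, $-\frac5{12}$, and $-\frac{11}{24}$.
By ii), no fixed number of rounds reaches $-\frac12$, and no number of rounds reaches the rate of the exact set in iii).

\begin{corollary}\label{cor:rounds}
 Fix $C'\geq6C$, and let $L^\star$ be the least $L\geq1$ with $\rho_L^2\leq C'/N$.
 On the event of Theorem~\ref{thm:main},
 \begin{equation*}
  \frac{\log\log N}{2\log\kappa}-O(1)\leq L^\star\leq\frac{\log\log N}{\log\kappa}+O(1),
 \end{equation*}
 where $\kappa^2=np/((n-1)(p-1))$.
\end{corollary}
\begin{proof}
 The sequence $\alpha_L\kappa^L$ is positive and has period two.
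 By Theorem~\ref{thm:main}\,i), the condition $\alpha_L\log N\leq1$ is sufficient.
 By ii), the condition $\alpha_{L+1}^2\log N\leq\log(C'/c)$ is necessary.
 Taking logarithms proves the claim.
\end{proof}

\subsection{Comparison with Existing Parameterizations}
Our hierarchy starts from data informativity and needs no prior.
The primal approach of \cite{Braendle2025} starts instead from a prior and one ellipsoid per sample.
We now show that this starting point does not change our conclusions.

Fix $r_0>0$.
We call an ellipsoid \emph{local} if, for some $k$, its QMIs hold at every complex $\theta$ that fits sample $k$ and satisfies $\|\theta-\ttr\|\leq r_0$.
By the proof of Lemma~\ref{lem:sum}\,i), a QMI that holds on a real norm ball dominates a multiple of the QMI of that ball.
It therefore holds on the complex ball as well.
Hence, a prior ellipsoid containing the real ball of radius $r_0$ around $\ttr$ is local.

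If the prior contains this ball, the sets $\hat\Sigma$ of \cite[Theorem 1]{Braendle2025} are also local.
Indeed, in the notation of that theorem,
\begin{equation*}
 (\theta-\hat\theta)v=(\theta X-Y)Gv+(\theta-\bar\theta)G_0v.
\end{equation*}
The condition on $\hat Q$ extends to the complex ball as above.
The QMI of $\hat\Sigma$ then follows from $\|a+b\|^2\leq(1+\gamma^{-2})\|a\|^2+(1+\gamma^2)\|b\|^2$.

\begin{lemma}\label{lem:compare}
 The following statements hold.
 \begin{enumerate}[i)]
  \item $\rho_0^2\geq n(p-1)/p$.
  \item Every primal sum $\E$ of local ellipsoids satisfies $\rad(\E)^2\geq r_0^2(n-1)/n$.
  \item Theorem~\ref{thm:main} and Corollary~\ref{cor:rounds} remain valid, with $N_0$ depending on $r_0$, if $\F_0$ is enlarged to all dual sums of its members and local ellipsoids.
 \end{enumerate}
\end{lemma}
\begin{proof}
 i) Normalize $\sum_k\tau_k=1$.
 Then $\tr R^{-1}\leq1$ and $\tr Q^{-1}\geq\tr G_\E(0)\geq p-1$.

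 ii) Let $\E$ be local for sample $k$, and take real unit vectors $v$ and $z\perp x_k$.
 Both matrices $\pm r_0vz^\top$ lie in $\E$.
 Averaging their primal QMIs gives $z^\top F_\E(0)z\geq r_0^2v^\top Qv$.
 Since $F_\E(0)\succeq0$, we obtain $\tr F_\E(0)\geq(n-1)r_0^2v^\top Qv$.
 Primal sums inherit this inequality, and $F_\E(0)\preceq R$ proves the claim.

 iii) Only the lower bound needs to be checked.
 In Theorem~\ref{thm:lower}\,i), take $\|B\|^2=\epsilon/N\leq r_0^2$.
 In the case $j=0$ of \eqref{eq:pass}, the matrix that fits sample $k$ has norm at most $\sqrt{a_0}+13a_0/\phi_0$.
 By \eqref{eq:small}, this is at most $r_0$ for large $N$.
 That matrix thus satisfies the QMIs of every local ellipsoid for sample $k$, so \eqref{eq:pass} holds for the enlarged $\F_0$.
 The induction step is unchanged.
\end{proof}

Statements i) and ii) are elementary baselines.
They show that, for a fixed prior as above, the convergence in Theorem~\ref{thm:main} comes from the interplay of the two sums.

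\section{Estimator Synthesis}
We next relate the radius to estimation guarantees.
The simplest case is the estimation of $\ttr w_{\mathrm p}$ from a measured input $w_{\mathrm p}$ by a static gain $D_{\mathrm E}$.
The best error gain guaranteed over $\E$ is $\min_{D_{\mathrm E}}\max_{\theta\in\E}\|\theta-D_{\mathrm E}\|=\rad(\E)$.
For this problem, $\rho_L$ is exactly the best guarantee available after $L$ rounds.

For dynamic estimation, consider
\begin{equation*}
 \begin{bmatrix}\chi^+\\ y_{\mathrm m}\end{bmatrix}=v,\qquad v=\ttr\zeta,\qquad\zeta=\begin{bmatrix}\chi\\ w_{\mathrm p}\end{bmatrix},
\end{equation*}
with state $\chi$ and measurement $y_{\mathrm m}$.
A linear time-invariant estimator uses $y_{\mathrm m}$ to estimate a known linear function of $\zeta$, with error $e$.
We treat $v$ as a free input.
An ellipsoid $\E$ \emph{certifies} the $\mathcal H_\infty$-bound $\gamma>0$ if
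\begin{equation}
 V^+-V+\lambda f_\E(v,\zeta)+\gamma^{-1}\|e\|^2-\gamma\|w_{\mathrm p}\|^2 \label{eq:cert}
\end{equation}
is negative definite for some $\lambda\geq0$ and some positive definite quadratic function $V$ of the joint state.
Here, $f_\E$ is given by \eqref{eq:f}.
The next statement is a standard small-gain estimate.

\begin{lemma}\label{lem:hinf}
 Suppose the true system and a fixed estimator are asymptotically stable, and let $\gamma_{\mathrm{tr}}$ be the true $\mathcal H_\infty$-norm from $w_{\mathrm p}$ to $e$.
 There is a $b>0$ such that every $\E\ni\ttr$ with $r=2\rad(\E)<1/b$ certifies every $\gamma>\gamma_{\mathrm{tr}}+rb^2/(1-rb)$.
\end{lemma}
\begin{proof}
 Set $q=v-\ttr\zeta$, and let $T$ be the stable map from $(q,w_{\mathrm p})$ to $(\zeta,e)$.
 Let $b$ bound the $\mathcal H_\infty$-norms of its four blocks.
 Multiply $T$ on both sides by $\mathrm{diag}(r^{1/2}I,\gamma^{-1/2}I)$.
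 The norm of the result is at most that of
 \begin{equation*}
  \begin{bmatrix}rb&b\sqrt{r/\gamma}\\ b\sqrt{r/\gamma}&\gamma_{\mathrm{tr}}/\gamma\end{bmatrix},
 \end{equation*}
 which is less than one by the choice of $\gamma$.
 The bounded real lemma gives \eqref{eq:cert} with $r\|\zeta\|^2-\|q\|^2/r$ in place of $\lambda f_\E$.
 Since $\|\theta-\ttr\|\leq r$ on $\E$, this form dominates some $\lambda f_\E$ by the proof of Lemma~\ref{lem:sum}\,i).
\end{proof}

Hence, for data satisfying Assumption~\ref{ass}, the certified bound approaches $\gamma_{\mathrm{tr}}$ at least as fast as the radius in Theorem~\ref{thm:main}\,i) tends to zero.
For odd $L$, the last sum is primal.
Its weights can then remain decision variables in the synthesis programs of \cite{Braendle2024,Braendle2025}.

The construction does not require knowledge of $\ttr$.
The proof of Theorem~\ref{thm:upper} works around any matrix that fits all samples strictly, with its residuals in place of $w_k$.
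A minimizer of $\max_k\|y_k-\theta x_k\|$ is such a matrix.
By Theorem~\ref{thm:main}\,iii), using it changes the slacks and directions of the selected samples by $O(1/N)$.
The proof of Lemma~\ref{lem:random}\,i) leaves a margin of one half in both direction tolerances, and the upper bound uses $\phi_j\geq N^{-1/2}/8$ and $\delta_j\geq1/N$.
Thus, the same rate holds with a larger constant.

\section{Example}
We close with a family of data sets of fixed size on which the number of useful rounds is unbounded.
Choose finitely many pairs of unit vectors $(\hat x_k,\hat w_k)$ such that every pair of unit vectors is within $\frac14$ of one of them in both components.
By starting from a finer net and perturbing it, we can also ensure that
\begin{equation*}
 \dist(\hat x_k,\hat x_l)>2\phi,\qquad\dist(\hat w_k,\hat w_l)>2\phi
\end{equation*}
for all $k\neq l$ and some $\phi>0$.
For $0<s<1$, set $x_k=\hat x_k$ and $w_k=\sqrt{1-s}\,\hat w_k$.

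Theorem~\ref{thm:upper} applies with $\phi_j=\frac14$ and $\delta_j=s$.
Theorem~\ref{thm:lower} applies with $\phi_j=\phi$ and $a_j=\frac{\phi^2}{48}(\frac{\phi}{13})^j$.
For all $L\geq1$, this gives
\begin{equation*}
 \max\Big\{s,\frac{\phi^2}{48}\Big(\frac{\phi}{13}\Big)^{L}\Big\}\leq\rho_L^2\leq24np\big(16s+2^{-L-2}\big).
\end{equation*}
As $s\to0$, the limiting radius $\inf_L\rho_L$ is of order $\sqrt s$, and reaching this order takes $\Theta(\log(1/s))$ rounds.
In particular, no number of rounds that depends only on $n$, $p$, and $N$ comes within a constant factor of the limiting radius for all data.

\section{Conclusion}
We quantified what the S-lemma and dualization achieve together under instantaneous noise.
For $n,p\geq2$ and random data satisfying Assumption~\ref{ass}, one round of dualization gives convergence, and $\Theta(\log\log N)$ rounds are necessary and sufficient for the best rate $N^{-1/2}$ of the scheme.
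The lower bounds concern these two operations only.
For instance, a norm ball computed from exact entrywise bounds on $\Sigma$ has radius $O(1/N)$.
We have not determined the exact exponent for fixed $L$ or closed the factor of two in Corollary~\ref{cor:rounds}.
Theorems~\ref{thm:upper} and~\ref{thm:lower} also apply to data from a single trajectory, but we verified their hypotheses only for independent samples and for the example.

\end{document}
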